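# The absolute norms in which mixed condition numbers of equality constrained least squares can be estimated from few matrix–vector products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under componentwise perturbations, the condition number for a linear function of the solution of the equality constrained least squares problem (LSE) is an operator norm of a derivative. We consider estimators that see this derivative only through products with it and with its adjoint. Arithmetic is exact and only products are counted. For every absolute norm on the solution space, we determine what such estimators can achieve, up to a fixed power and logarithmic factors. The answer is an explicit combinatorial quantity $\Gamma$ of the norm. With $s$ data, $O(\log^3 s)$ products suffice to find, with probability at least $2/3$, a perturbation that attains the condition number within a factor $O(\Gamma\log^4 s)$. Conversely, every adaptive randomized estimator that achieves a factor $\alpha$ with $t$ products on all problems has $t\alpha^2\ge\sqrt\Gamma$, up to logarithmic factors. The same bounds hold for general matrices whenever the set of data perturbations is a zonoid of dimension at least that of the solution space. We also characterize the pairs of symmetric norms on $\mathbb R^k$ whose operator norm can be estimated within $k^{o(1)}$ from $k^{o(1)}$ products.

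## 1 Introduction

Given $A\in\mathbb R^{m\times n}$, $C\in\mathbb R^{p\times n}$, $b\in\mathbb R^m$ and $d\in\mathbb R^p$, the LSE problem is
$$\min_x\|Ax-b\|_2\quad\text{subject to}\quad Cx=d .$$
We assume that $C$ has rank $p$ and that $[A^\top\ C^\top]$ has rank $n$. The solution $x$, the residual $r$ and the multipliers $\lambda$ are then determined by the nonsingular system
$$\mathcal A\begin{bmatrix}\lambda\\ r\\ x\end{bmatrix}=\begin{bmatrix}d\\ b\\ 0\end{bmatrix},\qquad \mathcal A=\begin{bmatrix}0&0&C\\0&I&A\\C^\top&A^\top&0\end{bmatrix}.\tag{1.1}$$

For sparse or badly scaled data, sensitivity is best described by mixed and componentwise condition numbers [7], in which each datum is perturbed relative to its own size. Fix $L\in\mathbb R^{k\times n}$ with $k\le n$, and a normed space $\mathcal Y=(\mathbb R^k,\|\cdot\|)$. Let $J$ be the derivative of $Lx$ with respect to the relative perturbations of the $s=(m+p)(n+1)$ data. The absolute condition number is
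$$\kappa_{\mathcal Y}=\max_{\|\xi\|_\infty\le1}\|J\xi\|=\max_{\|u\|_{\mathcal Y^*}\le1}\|J^\top u\|_1 .\tag{1.2}$$

Diao [5] obtained this expression for an arbitrary norm, using the dual techniques of Baboulin and Gratton [1]. He evaluated it for weighted infinity norms and bounded it within $\sqrt k$ for the 2-norm. For the infinity norms he also gave upper bounds, to be estimated by the Hager–Higham algorithm [10, 11] with the factors already computed by the generalized QR method. This leaves a basic question: *for which norms can (1.2) itself be estimated reliably from a few solves with (1.1)?*

Earlier work treats particular norms or other models of computation. The power methods of [4, 10, 11] have no useful guarantee for general matrices. Guarantees from logarithmically many products are known for the spectral norm [14] and for the largest 1-norm or 2-norm of a row [12, 13, 18, 21]. Krishnan, Mohanty and Woodruff [13] prove lower bounds for operator norms between Hölder norms, but for nonadaptive sketches. Simchowitz, El Alaoui and Recht [17] prove adaptive lower bounds for eigenvalue problems. For explicitly given matrices, polynomial time approximation is studied in [9] for Hölder norms, and in [2] through type and cotype. Sketches for symmetric norms of *vectors* are characterized in [3].

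In this paper we answer the question for every absolute norm, that is, every norm with $\|y\|=\|\,|y|\,\|$. This class contains all weighted and blockwise combinations of Hölder norms. For $S\subseteq\{1,\dots,k\}$ put $\varphi(S)=\|\sum_{i\in S}e_i/\|e_i\|\,\|$, and define
$$\Gamma(\mathcal Y)=\max_{S_1,\dots,S_\mu}\ \min\left\{\min_j\varphi(S_j),\ \frac{\big(\sum_j\varphi(S_j)^2\big)^{1/2}}{\varphi(S_1\cup\dots\cup S_\mu)}\right\},\tag{1.3}$$
where the maximum is over all families of disjoint nonempty sets. Thus $\Gamma\ge1$. It is large exactly when there are groups of components within which errors accumulate, and across which they accumulate much more slowly than in a Euclidean norm.

We prove that this is the only obstruction. An estimator with $O(\log^3s)$ products achieves the factor $O(\Gamma\log^4s)$ (Theorem 2.1). Every estimator with $t$ products and factor $\alpha$ satisfies $t\alpha^2\ge\sqrt\Gamma$, up to logarithms (Theorem 2.2). So, when $k\le s\le k^{O(1)}$, polylogarithmic cost and accuracy can be achieved together if and only if $\Gamma$ is polylogarithmic. These statements count products in exact arithmetic. The lower bound does not apply to algorithms that read all the entries of the data.

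The paper is organized as follows. Section 2 constructs the estimator, proves the lower bound, and applies both to LSE and to pairs of symmetric norms. Section 3 gives examples, one of which shows that the upper bounds of [5] can be arbitrarily pessimistic. Section 4 contains concluding remarks.

## 2 Condition estimation in an absolute norm

### 2.1 Preliminaries

Let $\mathcal X$ be $\mathbb R^s$ with some norm, where $2\le k\le s$. For $B\in\mathbb R^{k\times s}$, let $\|B\|_{\mathcal X,\mathcal Y}$ be the induced norm, and let $\|B\|_\infty$ be the largest 1-norm of a row.

**Definition 2.1.** Let $t,\alpha\ge1$. A *$(t,\alpha)$-estimator* is a randomized algorithm that knows both norms, adaptively requests at most $t$ products $B\xi$ or $B^\top u$, and returns a number $\hat\kappa$. For every $B$ it must satisfy
$$\Pr\big(\|B\|_{\mathcal X,\mathcal Y}/\alpha\le\hat\kappa\le\|B\|_{\mathcal X,\mathcal Y}\big)\ge2/3 .$$

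We call $\mathcal X$ *zonoidal* if its unit ball is a zonoid, that is, if $\mathcal X^*$ embeds isometrically in $L_1$. Boxes, ellipsoids and their Cartesian products are zonoids. So this covers componentwise perturbations, as well as normwise, rowwise and columnwise Euclidean ones.

We write $\ell=\log_2(2k)$. The letter $c$ denotes positive absolute constants that may change from line to line, and $F\lesssim F'$ means $F\le c\,\ell^{c}F'$. The symbols $g$ and $G$ denote vectors and matrices with independent standard normal entries. Also $D_v=\operatorname{diag}(v)$, and $\mathbf 1_S$ is the indicator vector of $S$. We use four known facts.

**(F1)** (Lieb–Thirring [16].) For positive semidefinite $D,M$ and an integer $j\ge1$, we have $\operatorname{tr}(D^{1/2}MD^{1/2})^j\le\operatorname{tr}(D^jM^j)$.

**(F2)** (Chevet–Gordon [8].) For fixed matrices $R,R'$,
$$\mathbb E\|RGR'^\top\|_{\mathcal X,\mathcal Y}\le\chi(R,R'):=\|R\|_{2,\mathcal Y}\,\mathbb E\|R'g\|_{\mathcal X^*}+\|R'\|_{2,\mathcal X^*}\,\mathbb E\|Rg\|_{\mathcal Y}.$$

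**(F3)** (See [22].) If $G$ is $N\times N'$, then with probability at least $1-2e^{-\eta^2/2}$ all unit vectors $a$ satisfy $|\,\|Ga\|_2-\sqrt N|\le\sqrt{N'}+\eta$. An $N\times N$ matrix of independent random signs has spectral norm at most $c(\sqrt N+\eta)$ with probability at least $1-2e^{-\eta^2}$.

**(F4)** Let $\mathcal X$ be zonoidal with unit ball $Z$. There are $s'\le cs\log s$ and a matrix $F$ with $F[-1,1]^{s'}\subseteq Z\subseteq2F[-1,1]^{s'}$ [19]. There is an absolute $c_1>0$ such that for each $\mu\le c_1s$, some $R'\in\mathbb R^{s\times\mu}$ satisfies $\|a\|_2\le\|R'a\|_{\mathcal X^*}\le2\|a\|_2$ for all $a$ [6].

From now on the norm $\|\cdot\|$ of $\mathcal Y$ is absolute. It is therefore monotone, and its dual is absolute. After rescaling the rows of $B$ we may assume $\|e_i\|=1$. Then $\|y\|_\infty\le\|y\|\le\|y\|_1$, and $\varphi(S)=\|\mathbf 1_S\|$ is monotone and subadditive.

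**Lemma 2.1.** Let $y_1,\dots,y_\mu$ have disjoint supports, with $\mu\le k$. Suppose that the sum of any $i$ of them has norm at most $\max(\tau,\rho\sqrt i)$. Then
$$\Big\|\sum_ja_jy_j\Big\|\le\tau\|a\|_\infty+\rho\sqrt\ell\,\|a\|_2 .$$

*Proof.* We may assume $a_1\ge\dots\ge a_\mu\ge a_{\mu+1}=0$. Summation by parts bounds the left side by
$$\sum_i(a_i-a_{i+1})(\tau+\rho\sqrt i)\le\tau a_1+\rho\sum_ia_i/\sqrt i .$$
Now use Cauchy–Schwarz and $\sum_{i\le k}1/i\le\ell$. ∎

The next lemma is used in both the upper and the lower bound.

**Lemma 2.2.** Let $|U|\le k$ and $\tau\ge0$. Let $\psi$ be a function on the subsets of $U$ with $\psi(\emptyset)=0$ and $1\le\psi(S)\le2|S|$ otherwise. Then $U$ splits into a set $U_0$ and at most $3\ell$ sets $U_\rho$, indexed by powers of two $\rho$, such that:

1. Every $S\subseteq U_\rho$ has $\psi(S)\le\max(\tau,2\rho\sqrt{|S|})$. This includes the case $\rho=0$.
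2. For $\rho>0$, the set $U_\rho$ is a disjoint union of *cells* $S$ with $\psi(S)>\tau$ and $\psi(S)\ge\rho\sqrt{|S|}$.

If $\tau=0$, then $U_0$ is empty and every other index satisfies $\rho\ge1$.

*Proof.* As long as the remaining elements contain a set $S$ with $\psi(S)>\tau$, remove such a set with the largest ratio $\psi(S)/\sqrt{|S|}$, and call it a cell. Let $U_0$ be what is left. Let $U_\rho$ be the union of the cells with ratio in $[\rho,2\rho)$. All ratios lie in $[k^{-1/2},2k^{1/2}]$, which bounds the number of classes.

Every subset of $U_\rho$ was available when the first cell of $U_\rho$ was chosen, and this gives statement 1. If $\tau=0$, singletons are always eligible and have ratio at least 1. ∎

### 2.2 An estimator with a guarantee

For a vector $w\ge0$ put $\|z\|_w=(\sum_iw_iz_i^2)^{1/2}$. Given $\gamma\ge1$, call $w$ *admissible* if
$$\|z\|\le\gamma\|z\|_\infty+\|z\|_w\quad\text{for all }z\in\mathbb R^k .$$
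The vector $k\mathbf 1$ is always admissible.

**Lemma 2.3.** There is $\gamma\le c\,\ell^2\Gamma$ such that every $y\in\mathbb R^k$ has an admissible weight $w(y)$ with $\|y\|_{w(y)}\le\gamma\|y\|$.

*Proof.* Put $w(0)=k\mathbf 1$. Otherwise assume $\|y\|_\infty=1$. For $0\le j<\lceil\log_2k\rceil$ let $U^j=\{i:2^{-j-1}<|y_i|\le2^{-j}\}$. Let $V$ contain the other indices, so that $|y_i|\le1/k$ on $V$.

Apply Lemma 2.2 to each $U^j$, with $\psi=\varphi$ and $\tau=\Gamma$. All cells have $\varphi(S)>\Gamma$, so (1.3) gives
$$\sum_\rho\rho^2|U^j_\rho|\le\sum_{\text{cells }S\subseteq U^j}\varphi(S)^2\le\Gamma^2\varphi(U^j)^2\le4^{j+1}\Gamma^2\|y\|^2 .\tag{2.1}$$

The sets $U^j_\rho$ and $V$ form a partition into $N\le5\ell^2$ pieces. By Lemma 2.1, a vector $z$ supported on $U^j_\rho$ satisfies $\|z\|\le\Gamma\|z\|_\infty+2\rho\sqrt\ell\|z\|_2$. A vector supported on $V$ satisfies $\|z\|\le\sqrt k\|z\|_2$.

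Set $w_i=4N\ell\rho^2$ on $U^j_\rho$ and $w_i=Nk$ on $V$. Summing over the pieces and using Cauchy–Schwarz gives $\|z\|\le N\Gamma\|z\|_\infty+\|z\|_w$ for all $z$. By (2.1),
$$\|y\|_w^2\le16N\ell^2\Gamma^2\|y\|^2+N\le c\,\ell^4\Gamma^2\|y\|^2 .\qquad∎$$

We first treat componentwise perturbations, so the quantity to estimate is $\kappa=\max_{\|\xi\|_\infty\le1}\|B\xi\|$. Step 1 below is Indyk's Cauchy sketch [12], applied to all rows as in [13]. In Step 2, the idea of reducing to a spectral norm by diagonal scaling comes from the Pietsch and Grothendieck factorizations; see [20] for algorithmic versions. Here the row weights are accumulated by taking minima, which is what accommodates a general absolute norm.

**Algorithm 2.1.** Let $q=\lceil\log_4(400s)\rceil$ and $T=\lceil c_2\log^2s\rceil$, where $c_2$ is a large absolute constant.

1. Multiply $B$ by $\lceil c_2\log s\rceil$ vectors with independent standard Cauchy entries. Find the row $i$ whose results have the largest median modulus. Form $\xi=\operatorname{sign}(B^\top e_i)$ and $B\xi$.
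2. Set $w=k\mathbf 1\in\mathbb R^k$ and $v=\mathbf 1/s\in\mathbb R^s$. Perform $T$ rounds of the following steps.
   - (a) With $W=D_w^{1/2}BD_v^{-1/2}$ and a fresh $g$, compute $\tilde f=(W^\top W)^qg$. If $\tilde f=0$, go to Step 3. Otherwise put $f=\tilde f/\|\tilde f\|_2$.
   - (b) Put $\xi_j=f_j/\sqrt{v_j}$ if $f_j^2\le v_j$, and $\xi_j=0$ otherwise. Compute $y=B\xi$.
   - (c) Replace each $v_j$ by $v_j+f_j^2$. Replace $w$ by the componentwise minimum of $w$ and $w(y)$.
3. Return the largest value $\hat\kappa$ of $\|B\xi\|$ found, together with its vector $\xi$.

**Theorem 2.1.** Let $\mathcal Y$ have an absolute norm. Algorithm 2.1 uses $O(\log^3s)$ products and always returns a vector with $\|\xi\|_\infty\le1$. With probability at least $0.98$,
$$\hat\kappa\le\kappa\le c\,\Gamma(\mathcal Y)\log^4s\cdot\hat\kappa .$$
For every zonoidal $\mathcal X$ there is a $(c\log^3s,\ c\,\Gamma(\mathcal Y)\log^4s)$-estimator of $\|B\|_{\mathcal X,\mathcal Y}$.

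*Proof.* The number of products and the bound $\|\xi\|_\infty\le1$ are immediate. Assume $B\ne0$.

*Step 1 of the algorithm.* The results in row $i$ are independent Cauchy variables whose modulus has median $\|B^\top e_i\|_1$. By Hoeffding's inequality, with probability $0.99$ all $k$ sample medians are correct within a factor $\sqrt2$. In that case
$$\|B\|_\infty\le2\hat\kappa .\tag{2.2}$$

*A bound valid in every round.* The current $w$ is the minimum of at most $T$ admissible weights. Split a vector $z$ according to which of these attains the minimum in each component. This gives
$$\|z\|\le T\gamma\|z\|_\infty+\sqrt T\|z\|_w .$$
Also $\sum_jv_j\le T$, so $\|B\xi\|_w\le\sqrt T\|W\|_2$ whenever $\|\xi\|_\infty\le1$. Hence
$$\kappa\le T\gamma\|B\|_\infty+T\|W\|_2 .\tag{2.3}$$
It suffices to show that, with probability $0.99$, some round satisfies
$$\|W\|_2\le\max\big(12\gamma\|y\|,\ \|B\|_\infty\big).\tag{2.4}$$
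Indeed, (2.2)–(2.4) give $\kappa\le cT\gamma\hat\kappa$. Almost surely an early exit occurs only when $W=0$, and then (2.4) holds with $y=0$.

*Good rounds.* Consider a round with $W\ne0$. Let $\tau_j$ and $\tau_i'$ be the diagonal entries of $(W^\top W)^{2q}$ and $(WW^\top)^{2q}$, and put
$$\Phi=\sum_j\tau_j=\sum_i\tau'_i .$$
Call the round *good* if
$$\|\tilde f\|_2^2\ge\frac\Phi2,\quad\|Wf\|_2\ge\frac{\|W\|_2}2,\quad\sum_j\frac{\tilde f_j^4}{\tau_j}\le300\Phi,\quad\sum_i\frac{(W\tilde f)_i^4}{\tau_i'}\le300\|W\|_2^4\Phi .\tag{2.5}$$
Terms with zero denominator have zero numerator and are omitted.

We have $\mathbb E\|\tilde f\|_2^2=\Phi$ and $\mathbb E\|\tilde f\|_2^4\le3\Phi^2$. By the Paley–Zygmund inequality, the first condition holds with probability at least $1/12$.

The eigenvalues of $W^\top W$ below $\|W\|_2^2/2$ contribute at most $s4^{-q}\Phi\le\Phi/400$ to $\mathbb E\|\tilde f\|_2^2$. With probability $0.99$ they contribute at most $\Phi/4$ to $\|\tilde f\|_2^2$, and then the first condition implies the second.

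The Gaussian variables $\tilde f_j$ and $(W\tilde f)_i$ have variances $\tau_j$ and at most $\|W\|_2^2\tau_i'$. By Markov's inequality, each of the last two conditions holds with probability $0.99$. So, given the past, a round is good with probability at least $1/12-0.03>1/20$.

*Decrease of $\Phi$.* Let $\mathcal I=\{j:f_j^2>v_j\}$ and $\mathcal I'=\{i:w(y)_i\le w_i/2\}$. Step (c) multiplies the rows and columns of $W$ by factors in $[0,1]$. These factors can be taken to be at most $1/\sqrt2$ on the columns in $\mathcal I$ and the rows in $\mathcal I'$. By (F1), neither scaling increases $\Phi$, and the new value is at most
$$\Phi-\tfrac12\max\Big(\sum_{j\in\mathcal I}\tau_j,\ \sum_{i\in\mathcal I'}\tau_i'\Big).\tag{2.6}$$

Suppose that the round is good and that (2.4) fails. If $\|f_{\mathcal I}\|_2\ge1/8$, then (2.5) and Cauchy–Schwarz give
$$(\Phi/128)^2\le\Big(\sum_{\mathcal I}\tilde f_j^2\Big)^2\le300\Phi\sum_{\mathcal I}\tau_j .$$

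Otherwise $D_w^{1/2}y=W(f-f_{\mathcal I})$ lies within $\|W\|_2/8$ of $Wf$. Its part outside $\mathcal I'$ has Euclidean norm at most
$$\sqrt2\|y\|_{w(y)}\le\sqrt2\gamma\|y\|\le\|W\|_2/8 .$$
So the part of $Wf$ outside $\mathcal I'$ has norm at most $\|W\|_2/4$, and the part inside has norm at least $\|W\|_2/4$. By (2.5),
$$(\|W\|_2^2\Phi/32)^2\le\Big(\sum_{\mathcal I'}(W\tilde f)_i^2\Big)^2\le300\|W\|_2^4\Phi\sum_{\mathcal I'}\tau_i' .$$
In both cases (2.6) is at most $(1-c)\Phi$.

Initially $\Phi\le s(s^{3/2}\|B\|_\infty)^{4q}$, while $\Phi>\|B\|_\infty^{4q}$ in every round where (2.4) fails. So if (2.4) fails in all $T$ rounds, at most $c\log^2s$ of them are good. For large $c_2$, comparison with a binomial variable shows that this has probability at most $0.01$.

For zonoidal $\mathcal X$, apply the algorithm to $BF$, with $F$ from (F4). ∎

**Remark 2.1.** Computing $w(y)$ requires no products. For a general norm, the search in Lemma 2.2 may be expensive. For a permutation invariant norm it involves only cardinalities. For the 2-norm one can take $w(y)=\mathbf 1$ and $\gamma=1$.

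### 2.3 Lower bounds for all estimators

We hide a rank one matrix in Gaussian noise, a method also used in [13, 17]. The main task is to find a suitable place for it in an arbitrary norm with large $\Gamma$.

The *transcript* of an algorithm is its list of queries and answers. A random matrix $H$, independent of $G$, is *$t$-hidden* if, for every deterministic algorithm with at most $t$ products, the transcripts for $G$ and $G+H$ are within $1/10$ in total variation.

**Lemma 2.4.** Suppose that a $(t,\alpha)$-estimator of $\|\cdot\|_{\mathcal X,\mathcal Y}$ exists. If $H$ is $t$-hidden and $\|RHR'^\top\|_{\mathcal X,\mathcal Y}\ge K$ with probability at least $0.95$, then $K\le200\,\alpha\,\chi(R,R')$.

*Proof.* Suppose that $K>200\alpha\chi$. By (F2), $RGR'^\top$ has norm at most $100\chi$ with probability $0.99$. So $R(G+H)R'^\top$ has norm greater than $100\alpha\chi$ with probability $0.94$.

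The event $\hat\kappa>100\chi$ therefore has probability at most $1/3+0.01$ for the first matrix, and at least $2/3-0.06$ for the second. Each product with these matrices costs one product with $G$ or $G+H$. Fixing the random choices of the estimator now contradicts the assumption on $H$. ∎

**Lemma 2.5.** There is an absolute constant $c_0>0$ such that the following matrices are $t$-hidden. All random choices are independent.

1. The $N\times N$ matrix $H=\pm\beta e_ie_j^\top$, with uniform sign and indices, if $\beta^2t\le N/25$.
2. The $\mu\nu\times\mu$ matrix $H=\beta(e_j\otimes\omega)z^\top$, if $\beta^2t\le c_0\sqrt\nu$. Here $j$ is uniform in $\{1,\dots,\mu\}$, $\omega\sim N(0,I_\nu/\nu)$, and $z$ is uniform in $\{\pm1\}^\mu$.

*Proof.* Run the algorithm on $G$. Let $P$ and $Q$ be the orthogonal projectors onto the spans of its left and right queries, so that $\operatorname{tr}P+\operatorname{tr}Q\le t$. Define an orthogonal projector on matrices by
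$$\Pi H=HQ+PH(I-Q).$$

The transcript determines $\Pi G$. Given the transcript, $G-\Pi G$ is distributed as $(I-P)G'(I-Q)$ with a fresh Gaussian $G'$. This follows by induction on the queries. We may take each new query to be a unit vector orthogonal to the earlier ones on its side. It then reveals one row or column of the remaining Gaussian block, in a known orthonormal basis, and the rest is independent.

For fixed $H$, the density of $G+H$ relative to that of $G$ is $\exp(\langle H,G\rangle-\frac12\|H\|_F^2)$. Taking the conditional expectation shows that the likelihood ratio of the transcripts is
$$\Lambda_H=\exp\big(\langle H,\Pi G\rangle-\tfrac12\|\Pi H\|_F^2\big).$$
By Pinsker's inequality it suffices to prove
$$\mathcal D:=\mathbb E_G\big[-\ln\mathbb E_H\Lambda_H\big]\le1/50 .$$
In this expression $P$ and $Q$ depend on $G$ only.

For part 1, Jensen's inequality and $\operatorname{rank}\Pi\le tN$ give $\mathcal D\le\beta^2t/(2N)\le1/50$.

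For part 2 put $\theta=\beta^2t$, and take $c_0\le1/3$ so that $3\theta\le\nu$. A subscript $j$ denotes the $j$th block of $\nu$ rows, and $P_{jj}$ is the $j$th diagonal block of $P$. Put
$$f=\beta(\Pi G)z,\qquad a=\beta^2\|Qz\|_2^2,\qquad M_j=aI+\beta^2\|(I-Q)z\|_2^2P_{jj}.$$
Then $\Lambda_H=\exp(\omega^\top f_j-\frac12\omega^\top M_j\omega)$. Integrating over $\omega$ gives
$$-2\ln\mathbb E_\omega\Lambda_H=\ln\det(I+M_j/\nu)-f_j^\top(\nu I+M_j)^{-1}f_j .\tag{2.7}$$
By Jensen's inequality, $2\mathcal D$ is at most the mean of (2.7) over $j$, $z$ and $G$.

The first term is at most $\operatorname{tr}M_j/\nu$. Its mean over $j$ and $z$ is therefore at most $\beta^2\operatorname{tr}Q+\theta/\nu$.

For the second term let $\epsilon_j=\min(1,\beta^2\mu\operatorname{tr}P_{jj}/\nu)$. Then $\sum_j\epsilon_j\le\mu\theta/\nu$, and
$$\nu(\nu I+M_j)^{-1}\succeq(1-\epsilon_j)(1-a/\nu)I .$$
Every matrix $F$ satisfies $\mathbb E_z\|Fz\|_2^4\le3\|F\|_F^4$. So Cauchy–Schwarz gives $\mathbb E_z(a\|f_j\|_2^2)\le3\theta\,\mathbb E_z\|f_j\|_2^2$. Moreover,
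$$\mathbb E_z\|f_j\|_2^2=\beta^2\|(\Pi G)_j\|_F^2\ge\beta^2\|G_jQ\|_F^2 .$$
Define
$$\zeta=\max_{S\subseteq\{1,\dots,\mu\}}\Big\|\sum_{j\in S}(G_j^\top G_j-\nu I)\Big\|_2 .$$
By convexity, $\zeta$ also bounds the corresponding sums with arbitrary weights in $[0,1]$. Hence
$$\begin{aligned}\mathbb E_{j,z}\,f_j^\top(\nu I+M_j)^{-1}f_j&\ge\Big(1-\frac{3\theta}\nu\Big)\frac{\beta^2}{\mu\nu}\sum_j(1-\epsilon_j)\|G_jQ\|_F^2\\&\ge\beta^2\operatorname{tr}Q\,\Big(1-\frac{3\theta}\nu\Big)\Big(1-\frac\theta\nu-\frac\zeta{\mu\nu}\Big).\end{aligned}$$
The leading terms in (2.7) cancel, and we obtain
$$2\mathcal D\le\frac\theta\nu+\frac{4\theta^2}\nu+\frac{\theta\,\mathbb E\zeta}{\mu\nu}.$$

By (F3) and a union bound, $\zeta\le2\sqrt{\mu\nu}(\sqrt\mu+\eta)+(\sqrt\mu+\eta)^2$ except with probability $2^{\mu+1}e^{-\eta^2/2}$. Integrating this tail gives $\mathbb E\zeta\le c\mu\sqrt\nu$. Thus $\mathcal D\le c\,c_0$, which is at most $1/50$ for small $c_0$. ∎

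The sets in (1.3) may be very irregular. The next lemma extracts a regular family from them.

**Lemma 2.6.** There are disjoint sets $V_1,\dots,V_\mu$ with union $V$, and a number $h\gtrsim\sqrt\Gamma$, such that:

1. $\varphi(V_j)\ge h$ for all $j$;
2. $\|\sum_ja_j\mathbf 1_{V_j}\|\lesssim h\|a\|_2$ for all $a$;
3. $\|z\|\lesssim h\,\Gamma^{-1/2}\|z\|_2$ for all $z$ supported on $V$;
4. $\varphi(V)\lesssim h\sqrt\mu/\Gamma$.

*Proof.* Let the sets $S_j$ attain the maximum in (1.3), and let $U$ be their union. Apply Lemma 2.2 to $U$ with $\psi=\varphi$ and $\tau=0$. By subadditivity, each $j$ has a class $\rho$ with $\varphi(S_j\cap U_\rho)\ge\varphi(S_j)/(3\ell)$. So for one value $\rho\ge1$, some of the sets $S'_j=S_j\cap U_\rho$ satisfy
$$\varphi(S_j')\gtrsim\Gamma,\qquad\sum_j\varphi(S_j')^2\gtrsim\Gamma^2\varphi(U)^2 .$$

We claim that there is a family $\mathcal F$ of disjoint subsets of $U_\rho$ with
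$$\varphi(S)\gtrsim\rho\sqrt\Gamma\quad(S\in\mathcal F),\qquad\sum_{S\in\mathcal F}\varphi(S)^2\gtrsim\Gamma^2\varphi(U)^2 .$$
If $\rho\le\sqrt\Gamma$, take the sets $S_j'$. Otherwise take the cells of $U_\rho$. A cell has $\rho\sqrt{|S|}\le\varphi(S)\le|S|$, and so $\varphi(S)\ge\rho^2\ge\rho\sqrt\Gamma$. The cells also satisfy
$$\sum_S\varphi(S)^2\ge\rho^2|U_\rho|\ge\tfrac14\sum_j\varphi(S_j')^2 .$$
This proves the claim.

Passing to one dyadic range of values, we may assume $h_0\le\varphi(S)<2h_0$ on $\mathcal F$, where
$$h_0\gtrsim\rho\sqrt\Gamma,\qquad|\mathcal F|h_0^2\gtrsim\Gamma^2\varphi(U)^2 .$$

Apply Lemma 2.2 again, now to the ground set $\mathcal F$, with $\psi(\mathcal G)=\varphi(\bigcup\mathcal G)/h_0$ and $\tau=0$. Sort the cells by class and by dyadic size. This yields cells $\mathcal G_1,\dots,\mathcal G_\mu$ of one class $\rho'\ge1$, and a number $\sigma\ge1$, with $\sigma\le|\mathcal G_j|<2\sigma$ and $\mu\sigma\gtrsim|\mathcal F|$. Put
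$$V_j=\textstyle\bigcup\mathcal G_j,\qquad h=h_0\rho'\sqrt\sigma\ge h_0 .$$

Statement 1 holds because each $\mathcal G_j$ is a cell. A union of $i$ of the sets $V_j$ has $\varphi\le2h_0\rho'\sqrt{2\sigma i}\le3h\sqrt i$, so Lemma 2.1 gives statement 2. Since $V\subseteq U_\rho$, the same lemma gives $\|z\|\le2\rho\sqrt\ell\|z\|_2$ on $V$, which is statement 3. Finally, $\mu h^2\ge\mu\sigma h_0^2\gtrsim\Gamma^2\varphi(V)^2$. ∎

**Theorem 2.2.** Let $\mathcal Y$ be $\mathbb R^k$ with an absolute norm, and let $\mathcal X$ be zonoidal of dimension $s\ge k$. Every $(t,\alpha)$-estimator of $\|B\|_{\mathcal X,\mathcal Y}$ satisfies
$$t\alpha^2\ge\frac{\sqrt{\Gamma(\mathcal Y)}}{c\,(\log_2 2k)^{c}}$$
with an absolute constant $c$.

*Proof.* Take the sets of Lemma 2.6. Since $|V_j|\ge h$, we have $\mu\sqrt\Gamma\lesssim k\le s$. If $\mu>c_1s$, then $\Gamma\lesssim1$ and there is nothing to prove. Otherwise take $R'$ from (F4). Put $\nu=\lceil\Gamma\rceil\le k$.

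*Construction of $R$.* Apply (F3) and a union bound over at most $k^\nu$ sets. It shows that there are vectors $\varepsilon_1,\dots,\varepsilon_k\in\{\pm1\}^\nu$, any $\nu$ of which form a matrix of spectral norm at most $c\sqrt{\nu\ell}$.

Sort the entries of a vector $u$ by decreasing modulus and cut them into groups of $\nu$. The Euclidean norms of the groups sum to at most $\|u\|_2+\|u\|_1/\sqrt\nu$. Hence
$$\Big\|\sum_iu_i\varepsilon_i\Big\|_2\lesssim\sqrt\nu\,\|u\|_2+\|u\|_1 .\tag{2.8}$$
Let $R\in\mathbb R^{k\times\mu\nu}$ have $i$th row $(e_j\otimes\varepsilon_i)^\top$ for $i\in V_j$, and zero rows outside $V$.

*The noise.* Let $\|u\|_{\mathcal Y^*}\le1$. Apply (2.8) on each $V_j$. Then use the duals of statements 3 and 2 of Lemma 2.6, the latter with $|u|$. This gives
$$\|R^\top u\|_2^2\lesssim\nu\|u_V\|_2^2+\sum_j\|u_{V_j}\|_1^2\lesssim h^2 .$$
So $\|R\|_{2,\mathcal Y}\lesssim h$. By statement 4,
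$$\mathbb E\|Rg\|\le\varphi(V)\,\mathbb E\|Rg\|_\infty\lesssim\varphi(V)\sqrt\nu\lesssim h\sqrt\mu .$$
Therefore $\chi(R,R')\lesssim h\sqrt\mu$.

*The signal.* Take $H$ from Lemma 2.5(2), with $\beta^2=c_0\sqrt\nu/t$. Since $H$ has rank one,
$$\|RHR'^\top\|_{\mathcal X,\mathcal Y}=\beta\,\|R(e_j\otimes\omega)\|\,\|R'z\|_{\mathcal X^*}\ge\beta\sqrt\mu\,\|R(e_j\otimes\omega)\| .$$
Given $j$, choose $u\ge0$ in the dual unit ball with $\sum_{i\in V_j}u_i=\varphi(V_j)\ge h$. Then
$$\|R(e_j\otimes\omega)\|\ge\sum_{i\in V_j}u_i|\varepsilon_i^\top\omega| .$$

Each $\varepsilon_i^\top\omega$ is standard normal, so its modulus is below $1/50$ with probability at most $0.02$. By Markov's inequality, with probability $0.96$ such indices carry at most half of the weight $\sum_{i\in V_j}u_i$. In that case the last sum is at least $h/100$.

Lemma 2.4 now gives $\beta h\sqrt\mu\lesssim\alpha h\sqrt\mu$. Squaring gives $\sqrt\nu\lesssim t\alpha^2$. ∎

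Theorems 2.1 and 2.2 together give the following characterization.

**Corollary 2.1.** For each $k$, let $\mathcal Y_k$ be $\mathbb R^k$ with an absolute norm, and let $\mathcal X_k$ be zonoidal of dimension between $k$ and $k^{O(1)}$. There are $(t,\alpha)$-estimators with $t,\alpha\le(\log 2k)^{O(1)}$ if and only if $\Gamma(\mathcal Y_k)\le(\log 2k)^{O(1)}$. The same equivalence holds with $k^{o(1)}$ in both places.

### 2.4 Condition estimation for LSE

**Corollary 2.2.** Let $\mathcal Y$ be $\mathbb R^k$ with an absolute norm.

1. For every LSE problem satisfying the rank conditions, Algorithm 2.1 finds a componentwise perturbation that attains $\kappa_{\mathcal Y}$ within a factor $c\,\Gamma(\mathcal Y)\log^4s$, with probability at least $0.98$. It uses $O(\log^3s)$ solves with $\mathcal A$.
2. Suppose that an algorithm knows $A,b,d,L$, but accesses $C$ only through $t$ solves with $\mathcal A$ or products with $J$ and $J^\top$. Suppose that it estimates $\kappa_{\mathcal Y}$ within $\alpha$, with probability $2/3$, for every problem with $m=n=2k$ and $p=k$. Then $t\alpha^2\gtrsim\sqrt{\Gamma(\mathcal Y)}$.

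*Proof.* Differentiating (1.1) gives
$$\mathcal A\begin{bmatrix}\mathrm d\lambda\\ \mathrm dr\\ \mathrm dx\end{bmatrix}=\begin{bmatrix}\mathrm dd-\mathrm dC\,x\\ \mathrm db-\mathrm dA\,x\\ -\mathrm dC^\top\lambda-\mathrm dA^\top r\end{bmatrix},$$
so a product with $J$ costs one solve. For the adjoint, solve $\mathcal A(f_1;f_2;f_3)=(0;0;L^\top u)$. With $\odot$ denoting the entrywise product,
$$J^\top u=\big(-A\odot(f_2x^\top+rf_3^\top),\ -C\odot(f_1x^\top+\lambda f_3^\top),\ b\odot f_2,\ d\odot f_1\big).$$
Part 1 now follows from Theorem 2.1.

For part 2, take any $B\in\mathbb R^{k\times k}$ and set
$$A=\begin{bmatrix}0&I\\0&I\end{bmatrix},\quad b=\begin{bmatrix}\mathbf 1\\-\mathbf 1\end{bmatrix},\quad C=[\,I\ \ {-B}\,],\quad d=0,\quad L=[\,I\ \ 0\,].$$
The rank conditions hold, and $x=0$, $r=b$, $\lambda=0$. The differentiated system shows that, up to the order of the columns,
$$J=\tfrac12[\,B\ \ {-B}\ \ B\ \ {-B}\ \ 0\,].$$
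Hence $\kappa_{\mathcal Y}=2\max_{\|\xi\|_\infty\le1}\|B\xi\|$.

In a solve with $\mathcal A$, the multiplier is read off the right-hand side. One product with $B^\top$ then gives the residual and the last $k$ unknowns, and one product with $B$ gives the first $k$ unknowns. The algorithm therefore yields a $(2t,\alpha)$-estimator for $B$, and Theorem 2.2 applies. ∎

Once the generalized QR factors are available, each product in part 1 costs $O((m+p)n)$ flops.

### 2.5 Symmetric norms on both spaces

A norm is *symmetric* if it is absolute and permutation invariant. For such norms the assumption that $\mathcal X$ is zonoidal can be removed. Write $\varphi(i)$ for the value of $\varphi$ on sets of size $i$. It is nondecreasing, and averaging shows that $\varphi(i)/i$ is nonincreasing. Put
$$\Delta(\mathcal Y)=\max_{i\le j}\frac{\varphi(i)/\sqrt i}{\varphi(j)/\sqrt j}\in[1,\sqrt k].$$

The next lemma embeds a norm in $L_1$ by random selection, in the spirit of Kwapień and Schütt [15].

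**Lemma 2.7.** Every symmetric norm on $\mathbb R^k$ is within a factor $2\ell^2\Delta$ of a norm that embeds isometrically in $L_1$.

*Proof.* Let $\|y\|_{(j)}=\mathbb E|\sum_i\delta_iy_i|$. Here the $\delta_i$ are independent, take each of the values $\pm1$ with probability $1/(2j)$, and vanish otherwise. Put
$$\|y\|'=\sum_j\varphi(j)\|y\|_{(j)},$$
where $j$ runs over the powers of two in $[1,k]$. This is a symmetric norm, and it embeds in $L_1$.

Let $y_j^*$ be the $j$th largest modulus of an entry of $y$. Cutting the sorted entries into dyadic groups gives $\|y\|\le\sum_j\varphi(j)y_j^*$. With probability at least $1/2$, one of the $j$ largest entries is selected, so $\|y\|_{(j)}\ge y_j^*/2$. Thus $\|y\|\le2\|y\|'$.

For $|S|=i$, first and second moments give $\|\mathbf 1_S\|_{(j)}\le\min(i/j,\sqrt{i/j})$. Hence $\|\mathbf 1_S\|'\le\ell\Delta\varphi(i)$. The same dyadic cutting now gives
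$$\|y\|'\le\ell\Delta\sum_j\varphi(j)y_j^*\le\ell^2\Delta\|y\| .\qquad∎$$

**Theorem 2.3.** For each $k$, let $\mathcal X$ and $\mathcal Y$ be $\mathbb R^k$ with symmetric norms. There are $(k^{o(1)},k^{o(1)})$-estimators of $\|B\|_{\mathcal X,\mathcal Y}$ if and only if
$$\min\{\Gamma(\mathcal Y)\Delta(\mathcal X^*),\ \Gamma(\mathcal X^*)\Delta(\mathcal Y)\}=k^{o(1)} .$$

*Proof.* Transposing $B$ exchanges the roles of $\mathcal Y$ and $\mathcal X^*$. By Lemma 2.7, $\mathcal X$ is within a factor $2\ell^2\Delta(\mathcal X^*)$ of a zonoidal space. So Theorem 2.1 proves sufficiency, and Theorem 2.2 gives
$$t\alpha^2\Delta(\mathcal X^*)^2\gtrsim\sqrt{\Gamma(\mathcal Y)} .\tag{2.9}$$

For necessity we may assume, for each $k$, that $k^\delta:=\Delta(\mathcal X^*)\le\Delta(\mathcal Y)$. We show that $t\alpha^2\gtrsim k^{\delta^2}$. This forces $\delta\to0$, and (2.9) then finishes the proof.

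Let $(i_0,j)$ attain $\Delta(\mathcal Y)$. Put $F(i)=\varphi(i)/i^{(1-\delta)/2}$, and let $i\le j$ maximize $F$ on $\{1,\dots,j\}$. Then
$$F(i)\ge F(i_0)\ge k^{\delta/2}F(j).$$
Since $\varphi(i)\le\varphi(j)$, this gives $j/i\ge k^\delta$.

Let $N=\lfloor k^\delta\rfloor$. Let the columns of $R$ be the indicators of $N$ disjoint sets of size $i$, scaled to have norm one. By the choice of $i$, the sum of any $l$ columns has norm at most $l^{(1-\delta)/2}$. Lemma 2.1 and monotonicity give
$$\|R\|_{2,\mathcal Y}\lesssim1,\qquad\mathbb E\|Rg\|\lesssim N^{(1-\delta)/2}.$$

Construct $R'$ in $\mathcal X^*$ in the same way, so that $\chi(R,R')\lesssim N^{(1-\delta)/2}$. Take $H$ from Lemma 2.5(1) with $\beta^2=N/(25t)$. Then $\|RHR'^\top\|_{\mathcal X,\mathcal Y}=\beta$, and Lemma 2.4 gives $t\alpha^2\gtrsim N^\delta\ge k^{\delta^2}/2$. ∎

## 3 Examples

The values in this section are derived analytically. Table 3.1 lists $\Gamma$ for some common ways of measuring the error in $Lx$. Positive diagonal weights do not change $\Gamma$.

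**Table 3.1.** Values of $\Gamma$ on $\mathbb R^k$.

| Norm | $\Gamma$ |
|---|---|
| $\infty$-norm | $1$ |
| $q$-norm, $1\le q\le2$ | $1$ |
| maximum of a weighted $\infty$-norm and a weighted $q$-norm, $q\le2$ | $1$ |
| $q$-norm, $2<q<\infty$ | $\Theta(k^{(q-2)/q^2})$ |
| largest 2-norm among $\mu$ blocks of length $\nu$ | $\sqrt{\min(\mu,\nu)}$ |
| sum of the $\nu$ largest moduli | $\Theta(\min(\nu,\sqrt{k/\nu}))$ |

To verify the table, let $U=\bigcup_j S_j$ in (1.3).

- In the first three rows, if all $\varphi(S_j)>1$, then these values are attained by the $q$-norm. Hence $\sum_j\varphi(S_j)^2\le\varphi(U)^2$.
- In the fourth row, Hölder's inequality shows that $\mu$ sets give at most $\min((k/\mu)^{1/q},\mu^{1/2-1/q})$. Sets of equal size attain this up to a constant. Take $\mu\approx k^{2/q}$.
- In the fifth row, $\varphi\le\sqrt\nu$ and $\sum_j\varphi(S_j)^2\le|U|\le\mu\varphi(U)^2$. The blocks attain both bounds.
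- In the last row, $\varphi\le\nu$ and $\sum_j\varphi(S_j)^2\le|U|\varphi(U)\le(k/\nu)\varphi(U)^2$. Sets of size $\nu$ attain these bounds up to a constant.

The fifth row shows that nesting two easy norms can give a hard one. With $\sqrt k$ blocks of length $\sqrt k$, a constant factor estimate of the blockwise condition number needs $t\gtrsim k^{1/8}$ products.

Every absolute norm has $\Gamma\le k^{1/3}$, because an extremal family has at least $\Gamma^2$ sets, each of size at least $\Gamma$. The last row attains this order.

Our final example shows why one should estimate $\kappa_{\mathcal Y}$ itself. For $M\ge1$ let
$$A=\begin{bmatrix}M+1&M&0\\M-1&M&0\\1&0&0\end{bmatrix},\quad b=\begin{bmatrix}2\\-2\\-1\end{bmatrix},\quad C=[\,0\ \ 0\ \ 1\,],\quad d=1,\quad L=e_1^\top .$$
Then $x=(1,-1,1)^\top$, $r=(1,-1,-2)^\top$ and $\lambda=0$. The adjoint solve in the proof of Corollary 2.2 gives
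$$f_1=0,\qquad f_2=\tfrac13(1,-1,1)^\top,\qquad f_3=\tfrac13(-1,1,0)^\top .$$
The only nonzero entry of $A\odot(f_2x^\top+rf_3^\top)$ is a $1$ in position $(3,1)$. So, for every $M$, the condition number of $x_1$ is
$$1+|b|^\top|f_2|=8/3 .$$

The upper bounds $\kappa_\infty^{\rm U}$ and $\kappa_c^{\rm U}$ of [5, Section 2.3] both contain the term $|f_2|^\top|A||x|=(4M+1)/3$. Although these bounds are attained on some problems, they can therefore exceed the condition number by an arbitrary factor, even when evaluated exactly.

## 4 Concluding remarks

For absolute norms on the solution space, the single quantity (1.3) decides whether the mixed condition number of LSE can be estimated from few products. Theorems 2.1 and 2.2 concern general matrices, so the estimator applies to any problem whose derivative and adjoint can be applied to vectors.

Two questions remain open. With polylogarithmically many products, we have located the best factor only between $\Gamma^{1/4}$ and $\Gamma$, up to logarithms. We also have no characterization for solution norms that are not absolute.

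## References

1. M. Baboulin, S. Gratton, Using dual techniques to derive componentwise and mixed condition numbers for a linear function of a linear least squares solution, BIT 49 (2009).
2. V. Bhattiprolu, E. Lee, A. Naor, A framework for quadratic form maximization over convex sets through nonconvex relaxations, STOC 2021.
3. J. Błasiok, V. Braverman, S. Chestnut, R. Krauthgamer, L. Yang, Streaming symmetric norms via measure concentration, STOC 2017.
4. D. W. Boyd, The power method for $\ell^p$ norms, Linear Algebra Appl. 9 (1974).
5. H.-A. Diao, Mixed and componentwise condition numbers for a linear function of the solution of the linear least squares problem with equality constrains, arXiv:1612.03645.
6. T. Figiel, J. Lindenstrauss, V. Milman, The dimension of almost spherical sections of convex bodies, Acta Math. 139 (1977).
7. I. Gohberg, I. Koltracht, Mixed, componentwise, and structured condition numbers, SIAM J. Matrix Anal. Appl. 14 (1993).
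8. Y. Gordon, Some inequalities for Gaussian processes and applications, Israel J. Math. 50 (1985).
9. L. Guth, D. Maldague, J. Urschel, Estimating the matrix $p\to q$ norm, arXiv:2311.07677.
10. W. W. Hager, Condition estimates, SIAM J. Sci. Statist. Comput. 5 (1984).
11. N. J. Higham, FORTRAN codes for estimating the one-norm of a real or complex matrix, with applications to condition estimation, ACM Trans. Math. Software 14 (1988).
12. P. Indyk, Stable distributions, pseudorandom generators, embeddings, and data stream computation, J. ACM 53 (2006).
13. A. Krishnan, S. Mohanty, D. P. Woodruff, On sketching the $q$ to $p$ norms, arXiv:1806.06429.
14. J. Kuczyński, H. Woźniakowski, Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start, SIAM J. Matrix Anal. Appl. 13 (1992).
15. S. Kwapień, C. Schütt, Some combinatorial and probabilistic inequalities and their application to Banach space theory, Studia Math. 82 (1985).
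16. E. H. Lieb, W. Thirring, Inequalities for the moments of the eigenvalues of the Schrödinger Hamiltonian and their relation to Sobolev inequalities, in Studies in Mathematical Physics, Princeton, 1976.
17. M. Simchowitz, A. El Alaoui, B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, STOC 2018.
18. X. Sun, D. P. Woodruff, G. Yang, J. Zhang, Querying a matrix through matrix-vector products, arXiv:1906.05736.
19. M. Talagrand, Embedding subspaces of $L_1$ into $\ell_1^N$, Proc. Amer. Math. Soc. 108 (1990).
20. J. A. Tropp, Column subset selection, matrix factorization, and eigenvalue optimization, SODA 2009.
21. A. Tsyganov, E. Frolov, S. Samsonov, M. Rakhuba, Matrix-free two-to-infinity and one-to-two norms estimation, arXiv:2508.04444.
22. R. Vershynin, Introduction to the non-asymptotic analysis of random matrices, in Compressed Sensing, Cambridge University Press, 2012.
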